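\documentclass[oneside,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\renewcommand{\top}{\mathsf{T}}
\newcommand{\hop}{\mathsf{H}}

\begin{document}

\begin{center}
{\Large A Short Proof of the Uniqueness Theorem for\\[1mm]
Non-Unitary Matrix Joint Diagonalization}\\[4mm]
Claude. Autonomous unpublished manuscript\\[6mm]
\end{center}

\begin{abstract}
Many methods for Blind Source Separation (BSS) estimate the demixing matrix
by jointly diagonalizing Hermitian and complex symmetric matrices.
Kleinsteuber and Shen characterized when the result is unique up to scaling
and permutation. We give a short proof of their theorem. If uniqueness fails,
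their conditions can be read off from two entries of a single column of a
joint diagonalizer. Conversely, if the conditions hold, one explicit
$(2\times2)$-block shows that uniqueness fails. The proof uses no matrix
factorization and no eigenvalue argument, and it treats singular and
indefinite matrices like all others. We also correct a misprint in the
statement of the theorem.
\end{abstract}

\begin{center}
\textbf{\small Index Terms}\\[2mm]
Joint diagonalization by congruence, essential uniqueness, identifiability,
complex Blind Source Separation (BSS), non-circular signals.
\end{center}

\section{Introduction}

The covariance, pseudo-covariance and cumulant matrices of a linear mixture
of independent signals all become diagonal once the mixture is undone.
Methods for Blind Source Separation (BSS) based on Non-Unitary Joint
Diagonalization (NUJD) therefore search for an invertible matrix that
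diagonalizes a chosen set of such statistics. For complex signals, some
statistics transform by Hermitian congruence and others by transpose
congruence; algorithms for this mixed setting can be found in \cite{TM,NASM}.
Their output is meaningful only if the following question has a positive
answer: \emph{Do the chosen matrices determine their joint diagonalizer up to
scaling and permutation?}

For a single type of congruence the criterion is classical. The diagonal
entries belonging to two different sources must not form collinear vectors.
Sufficiency goes back to the work of Harshman \cite{Har} and Kruskal
\cite{Kru} on trilinear decompositions. The unitary case is treated by
Belouchrani et al.\ \cite{BACM}, and the real non-orthogonal case by Afsari
\cite{Afs}. The first results that combine both congruences concern one
positive definite covariance matrix and one pseudo-covariance matrix. They
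rely on the Takagi factorization and require distinct circularity
coefficients, cf.\ \cite{DD,EK}.

The general case is due to Kleinsteuber and Shen \cite{KS}, whose proof is
the only one we know. It has three stages. Families of one type are handled
by a simultaneous eigendecomposition, after an invertible linear combination
has been found. A mixed pair is then handled by a QR decomposition, the
uniqueness of the Takagi factorization, and a block argument for singular
matrices. Finally, these two results are combined. Each stage treats the
dimensions $m=2$ and $m>2$ separately.

In this work we prove the general case directly, and obtain the first two
stages as special cases. We invert only the diagonalizer, and never one of
the given matrices. Moving one factor of a congruence to the other side of
the equation is a standard device, familiar from generalized eigenvectors
\cite{PS}. Arguing with the non-zero coordinates of one column is also known,
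for instance from the unitary case \cite{BACM}. We claim neither idea as new.
Our observation is that the two congruences lead to the \emph{same} vector on
the other side. The resulting proportionality factors differ only by the
conjugation of one number, so they have equal modulus. This is exactly the
coupling condition that \cite{KS} extracts from the Takagi factorization. For
the converse we follow \cite{KS} in modifying a $(2\times2)$-block of the
identity, but use one formula for all cases.

Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:main} states
the uniqueness results, and Section~\ref{sec:bss} applies them to BSS. The
proofs are in the appendix and depend on none of the cited results.

\section{Complex BSS and Matrix Joint Diagonalization}
\label{sec:setting}

\subsection{Notations}

We write $(\cdot)^\top$, $(\cdot)^\hop$ and $(\cdot)^*$ for transpose,
Hermitian transpose and entry-wise conjugate, $\|\cdot\|$ for the Euclidean
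norm, and $\vec e_1,\dots,\vec e_m$ for the standard basis of $\C^m$, where
$m\ge2$. The group of invertible complex $(m\times m)$-matrices is $Gl(m)$.
Its subgroup $\mathcal G(m)$ consists of the products of an invertible
diagonal matrix and a permutation matrix. Thus $X\in Gl(m)$ lies outside
$\mathcal G(m)$ if and only if some column of $X$ has at least two non-zero
entries.

\subsection{Complex Linear BSS Model}

One observes $\vec w(t)=A\vec s(t)$, where $A\in Gl(m)$ is unknown and the
components of $\vec s(t)$ are independent zero-mean signals. A matrix
$X\in Gl(m)$ \emph{separates} the sources if $X^\hop A\in\mathcal G(m)$. The
available statistics have the form
\begin{equation}\label{eq:model}
 C_i=A\Omega_iA^\top\quad(i=1,\dots,s),\qquad
 C'_j=A\Omega'_jA^\hop\quad(j=1,\dots,h),
\end{equation}
with diagonal $\Omega_i$ and $\Omega'_j$. One looks for $X\in Gl(m)$ that
makes all $X^\hop C_iX^*$ and $X^\hop C'_jX$ diagonal.

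\subsection{The NUJD Problem}

We use two normalizations from \cite{KS}. First, a matrix is diagonal if and
only if its Hermitian and skew-Hermitian parts are. Hence a complex
$\Omega'_j$ may be replaced by the two matrices $\Re\Omega'_j$ and
$\Im\Omega'_j$, and from now on \emph{all $\Omega'_j$ are real}. Second,
taking $A^\hop X$ as the unknown reduces the problem to the case where $A$ is
the identity.

\begin{definition}
A \emph{joint diagonalizer} of the complex diagonal matrices
$\Omega_1,\dots,\Omega_s$ and the real diagonal matrices
$\Omega'_1,\dots,\Omega'_h$ is a matrix $X\in Gl(m)$ such that
\begin{equation}\label{eq:jd}
 X^\hop\Omega_iX^*\quad\text{and}\quad X^\hop\Omega'_jX
 \quad\text{are diagonal for all $i$ and $j$.}
\end{equation}
It is \emph{essentially unique} if every such $X$ belongs to $\mathcal G(m)$.
\end{definition}

Any of the matrices may be singular or zero. An absent family is represented
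by one zero matrix, which imposes no constraint.

\section{Uniqueness of Non-Unitary Joint Diagonalization}
\label{sec:main}

Collect the $k$-th diagonal entries of the two families in the vectors
\[
 \vec\omega_k:=[\omega_{1k},\dots,\omega_{sk}]^\top\in\C^s,\qquad
 \vec\omega'_k:=[\omega'_{1k},\dots,\omega'_{hk}]^\top\in\R^h .
\]
Following \cite{KS}, put
$c(\vec v,\vec w):=\vec v^\hop\vec w/(\|\vec v\|\|\vec w\|)$, with
$c(\vec v,\vec w):=1$ if one of the vectors is zero, and
\[
 \rho(\Omega_1,\dots,\Omega_s):=\max_{k<l}|c(\vec\omega_k,\vec\omega_l)| .
\]
The same definition applies to the $\Omega'_j$. By the Cauchy--Schwarz
inequality, $|c(\vec v,\vec w)|\le1$, with equality exactly when $\vec v$ and
$\vec w$ are linearly dependent.

The following three theorems are those of \cite{KS}, with the same numbering.
The first concerns a single type of congruence.

\begin{theorem}\label{thm:pure}
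(a) If only $\Omega_1,\dots,\Omega_s$ are given, the joint diagonalizer is
essentially unique if and only if $\rho(\Omega_1,\dots,\Omega_s)<1$.

(b) If only $\Omega'_1,\dots,\Omega'_h$ are given, it is essentially unique
if and only if $\rho(\Omega'_1,\dots,\Omega'_h)<1$.
\end{theorem}

The second concerns one matrix of each type.

\begin{theorem}\label{thm:pair}
For $s=h=1$, the joint diagonalizer is essentially unique if and only if
$|\omega_{1k}|\,|\omega'_{1l}|\ne|\omega_{1l}|\,|\omega'_{1k}|$ for all
$k\ne l$.
\end{theorem}

The third is the main theorem. In \cite{KS} it is stated under the hypothesis
that $\rho=1$ for both families. We do not need this hypothesis, and without
it the theorem contains the two previous ones.

\begin{theorem}\label{thm:main}
The joint diagonalizer of $\Omega_1,\dots,\Omega_s$ and
$\Omega'_1,\dots,\Omega'_h$ fails to be essentially unique if and only if
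some pair $k\ne l$ satisfies both
\begin{subequations}\label{eq:cond}
\begin{gather}
 |c(\vec\omega_k,\vec\omega_l)|=|c(\vec\omega'_k,\vec\omega'_l)|=1,
 \label{eq:collinear}\\
 \|\vec\omega_k\|\,\|\vec\omega'_l\|=\|\vec\omega_l\|\,\|\vec\omega'_k\|.
 \label{eq:norms}
\end{gather}
\end{subequations}
\end{theorem}

\begin{remark}
In the arXiv text of \cite{KS}, Condition~\eqref{eq:norms} is printed as
$\|\vec\omega_k\|\|\vec\omega_l\|=\|\vec\omega'_k\|\|\vec\omega'_l\|$. This is
a misprint. For $m=2$, $\Omega_1=2I_2$ and $\Omega'_1=I_2$ the printed
equality fails, although every real rotation is a joint diagonalizer.
Condition~\eqref{eq:norms} is the one that agrees with
Theorem~\ref{thm:pair}, and it expresses the equality of moduli $|z_1|=|z_2|$
reached at the end of the proof in \cite{KS}. We have not checked whether the
journal version amends the statement.
\end{remark}

\section{Applications to Complex BSS}
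\label{sec:bss}

Every matrix slice of a cumulant tensor of $\vec w$ fits
Model~\eqref{eq:model}, whatever the order, the time lags and the pattern of
conjugations. Indeed, multilinearity and independence give
\[
 \operatorname{cum}\big(w^{(*)}_{i_1}(t_1),\dots,w^{(*)}_{i_n}(t_n)\big)
 =\sum_{k=1}^m\kappa_k\,A^{(*)}_{i_1k}\cdots A^{(*)}_{i_nk},
\]
where $(*)$ marks an optional conjugation and $\kappa_k$ is the corresponding
cumulant of the $k$-th source. Fix all indices but two and absorb the fixed
factors into $\kappa_k$. Up to a conjugation of the whole slice, the result
is $A\Omega A^\top$ or $A\Omega A^\hop$ with diagonal $\Omega$. The
identifiability theorem of \cite{KS} therefore takes the following form.

\begin{theorem}\label{thm:bss}
Every joint diagonalizer of the statistics \eqref{eq:model} separates the
sources if and only if $\rho(\Omega_1,\dots,\Omega_s)<1$, or
$\rho(\Omega'_1,\dots,\Omega'_h)<1$, or both values equal $1$ and no pair
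$k\ne l$ satisfies \eqref{eq:cond}.
\end{theorem}

\begin{example}
Take the pseudo-covariance and the covariance matrix of sources with positive
variances. Then $|\omega_{1k}|/\omega'_{1k}$ is the circularity coefficient of
the $k$-th source. By Theorem~\ref{thm:pair}, separation is guaranteed exactly
when these coefficients are distinct, in agreement with \cite{DD,EK}.
\end{example}

Since our proof examines one column at a time, it also applies to individual
sources when the problem as a whole has no essentially unique solution.

\begin{corollary}\label{cor:one}
Fix $k$ and suppose that no $l\ne k$ satisfies \eqref{eq:cond}. Then for every
joint diagonalizer $X$ of the statistics \eqref{eq:model}, some component of
$X^\hop\vec w(t)$ is a non-zero multiple of $s_k(t)$.
\end{corollary}

\section{Conclusions}

The uniqueness theorem for NUJD under both congruences follows from one pair
of identities, Equation~\eqref{eq:key} below, and one explicit matrix. The
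argument is the same for every dimension, every number of matrices, and every
rank and signature. The results for one type of congruence and for one mixed
pair are consequences of it and are not needed as intermediate steps.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Non-uniqueness implies \eqref{eq:cond}.}
Let $X\notin\mathcal G(m)$ be a joint diagonalizer. Some column
$\vec x=X\vec e_p$ has two non-zero entries $x_k$ and $x_l$. The $p$-th
columns of the diagonal matrices in \eqref{eq:jd} are
$X^\hop\Omega_i\vec x^*=d_i\vec e_p$ and $X^\hop\Omega'_j\vec x=d'_j\vec e_p$
for some scalars $d_i,d'_j$. With $\vec u:=(X^\hop)^{-1}\vec e_p$, this reads
\[
 \Omega_i\vec x^*=d_i\vec u,\qquad \Omega'_j\vec x=d'_j\vec u .
\]
Put $\vec d:=[d_1,\dots,d_s]^\top$ and $\vec d':=[d'_1,\dots,d'_h]^\top$.
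Comparing $n$-th entries gives
\begin{equation}\label{eq:key}
 \vec\omega_n=\frac{u_n}{x_n^*}\,\vec d,\qquad
 \vec\omega'_n=\frac{u_n}{x_n}\,\vec d'\qquad\text{for } n\in\{k,l\}.
\end{equation}
Hence \eqref{eq:collinear} holds, and both sides of \eqref{eq:norms} equal
$|u_ku_l|\,\|\vec d\|\,\|\vec d'\|/|x_kx_l|$.

\medskip\noindent
\emph{Condition \eqref{eq:cond} implies non-uniqueness.}
By \eqref{eq:norms}, the vectors $(\|\vec\omega_k\|,\|\vec\omega'_k\|)$ and
$(\|\vec\omega_l\|,\|\vec\omega'_l\|)$ are linearly dependent. After
exchanging $k$ and $l$ if necessary, the first is $r$ times the second, with
$r\ge0$. Since $\vec\omega'_k$ and $\vec\omega'_l$ are real,
\eqref{eq:collinear} then gives
\[
 \vec\omega_k=\lambda\re^{\ri\varphi}\vec\omega_l,\qquad
 \vec\omega'_k=\lambda\vec\omega'_l
\]
for some $\lambda\in\{r,-r\}$ and $\varphi\in\R$. (If $\vec\omega_l$ or
$\vec\omega'_l$ is zero, so is its partner, and that equation holds for any
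choice.) Let $\gamma:=(1+r)\re^{-\ri\varphi/2}$, so that
$\gamma\re^{\ri\varphi}=\gamma^*$. Let $X$ be the identity matrix with its
columns $k$ and $l$ replaced by
\[
 \vec a:=\vec e_k+\gamma\vec e_l,\qquad
 \vec b:=\gamma^*\vec e_k-\lambda\vec e_l .
\]
Then $\det X=-\lambda-(1+r)^2\ne0$, and $X\notin\mathcal G(m)$ because
$\vec a$ has two non-zero entries. The matrices in \eqref{eq:jd} are symmetric
and Hermitian, respectively, and all pairs of columns other than
$\vec a,\vec b$ have disjoint supports. So only the $(k,l)$-entries need to be
checked, and they are
\begin{align*}
 \vec a^\hop\Omega_i\vec b^*
  &=\gamma\,\omega_{ik}-\lambda\gamma^*\omega_{il}
   =\lambda\omega_{il}\,(\gamma\re^{\ri\varphi}-\gamma^*)=0,\\
 \vec a^\hop\Omega'_j\vec b
  &=\gamma^*(\omega'_{jk}-\lambda\omega'_{jl})=0 .
\end{align*}
Thus $X$ is a joint diagonalizer outside $\mathcal G(m)$. \qed

\subsection{Proof of Theorems~\ref{thm:pure} and~\ref{thm:pair}}

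If one family is zero, then \eqref{eq:norms} and that family's part of
\eqref{eq:collinear} hold for every pair. So some pair satisfies
\eqref{eq:cond} exactly when $\rho=1$ for the other family, which is
Theorem~\ref{thm:pure}. If $s=h=1$, then \eqref{eq:collinear} always holds
and only \eqref{eq:norms} remains, which is Theorem~\ref{thm:pair}. \qed

\subsection{Proof of Theorem~\ref{thm:bss} and Corollary~\ref{cor:one}}

A matrix $X$ jointly diagonalizes the statistics \eqref{eq:model} if and only
if $Z:=A^\hop X$ satisfies \eqref{eq:jd}, and it separates the sources if and
only if $Z\in\mathcal G(m)$. If $\rho<1$ for either family, no pair satisfies
\eqref{eq:collinear}. Hence Theorem~\ref{thm:bss} restates
Theorem~\ref{thm:main}.

For the corollary, the invertible matrix $Z$ has a column, say the $p$-th,
whose $k$-th entry is non-zero. By the first part of Appendix~\ref{app:main},
a further non-zero entry in position $l$ would imply \eqref{eq:cond}. So this
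column is a non-zero multiple of $\vec e_k$, and the $p$-th component of
$X^\hop\vec w(t)=Z^\hop\vec s(t)$ is a non-zero multiple of $s_k(t)$. \qed

\begin{thebibliography}{99}

\bibitem{Afs}
B.~Afsari, ``Sensitivity analysis for the problem of matrix joint
diagonalization,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, no.~3,
pp.~1148--1171, 2008.

\bibitem{BACM}
A.~Belouchrani, K.~Abed-Meraim, J.-F.~Cardoso, and E.~Moulines, ``A blind
source separation technique using second-order statistics,'' \emph{IEEE
Trans. Signal Process.}, vol.~45, no.~2, pp.~434--444, 1997.

\bibitem{DD}
L.~De~Lathauwer and B.~De~Moor, ``On the blind separation of non-circular
sources,'' in \emph{Proc. 11th European Signal Processing Conference}, 2002.

\bibitem{EK}
J.~Eriksson and V.~Koivunen, ``Complex random vectors and ICA models:
Identifiability, uniqueness, and separability,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, no.~3, pp.~1017--1029, 2006.

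\bibitem{Har}
R.~A.~Harshman, ``Determination and proof of minimum uniqueness conditions
for PARAFAC1,'' \emph{UCLA Working Papers in Phonetics}, no.~22,
pp.~111--117, 1972.

\bibitem{KS}
M.~Kleinsteuber and H.~Shen, ``Uniqueness analysis of non-unitary matrix
joint diagonalization,'' arXiv preprint, first posted November 2011; journal
version in \emph{IEEE Trans. Signal Process.}, vol.~61, 2013. Theorem numbers
refer to the arXiv text.

\bibitem{Kru}
J.~B.~Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear
decompositions, with application to arithmetic complexity and statistics,''
\emph{Linear Algebra Appl.}, vol.~18, pp.~95--138, 1977.

\bibitem{NASM}
M.~Nait-Meziane, K.~Abed-Meraim, A.-K.~Seghouane, and A.~Mesloub, ``Hybrid
joint diagonalization algorithms,'' arXiv:1808.10298, 2018.

\bibitem{PS}
L.~Parra and P.~Sajda, ``Blind source separation via generalized eigenvalue
decomposition,'' \emph{J. Mach. Learn. Res.}, vol.~4, pp.~1261--1269, 2003.

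\bibitem{TM}
T.~Trainini and E.~Moreau, ``A coordinate descent algorithm for complex joint
diagonalization under Hermitian and transpose congruences,'' \emph{IEEE
Trans. Signal Process.}, vol.~62, no.~19, pp.~4974--4983, 2014.

\end{thebibliography}

\end{document}
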